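# A Two-Lemma Proof of the Finite Regret Certificate for Average-Reward Reinforcement Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Shihab, Al Ahsan, and Swaqeeb (2026) gave an explicit finite lower bound on regret in communicating MDPs, with coefficients from $0.0152$ to $0.0291$ in front of $\sqrt{DSAT}$. Their argument solves the optimality equations on a tree of two-state blocks, accounts for navigation, and applies Pinsker's inequality. We prove the same certificate, on the same family, from two short lemmas. The first telescopes the reward sequence. The second applies $2\log z\le z$ to a likelihood ratio. The proof needs no bias function, navigation analysis, or Pinsker inequality. It also gives a stronger bound: $\frac1{30}\sqrt{DS(A-3)T}$ holds on one regime containing all seven tabulated regimes of the original, and improves each of their coefficients.

## 1. Introduction

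Average-reward reinforcement learning models tasks that run without resets. With $S$ states, $A$ actions, diameter $D$, and horizon $T$, every learner has worst-case regret of order at least $\sqrt{DSAT}$. Jaksch, Ortner, and Auer (2010) proved this with coefficient $0.015$. Shihab, Al Ahsan, and Swaqeeb (2026), abbreviated SAS below, raised the coefficient through a finite certificate (their Theorem 2), a uniform envelope (Theorem 3), and a numerical frontier (Corollary 4).

Much of their proof concerns the tree joining the blocks. It constructs an optimal bias, computes every Bellman gap, pairs moves toward and away from the best block, and minimizes over the time spent moving. None of this is necessary. The total reward is controlled directly by how often the one favorable action is used.

This paper has three contributions. First, we prove a lower bound from two elementary counting lemmas. Second, we deduce the certificate and envelope of SAS at full strength, with the exact Bernoulli divergence and an arbitrary initial state. Third, we replace their seven numerical bounds by a single stronger one. Appendix A contains all proofs and invokes no result from the papers cited.

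## 2. Setup, Related Work, and Comparison

At time $t$, a learner in state $s_t$ selects $a_t$, collects $R_t\in[0,1]$, and moves to $s_{t+1}$. A learning algorithm is any rule assigning a distribution over actions to each history. It may depend on $T$ and on the hard family. The diameter $D(M)$ is the maximum, over ordered pairs of states, of the least expected travel time. With $\rho^\star$ the optimal long-run average reward, regret is
$$\mathcal R_T=T\rho^\star-\sum_{t=1}^TR_t .$$

The two-state block comes from Jaksch et al. (2010, Section 6), as does the idea of bounding its reward by counting transitions. They pass from a composite MDP to a two-state one and then adapt the Pinsker argument of Auer et al. (2002). Osband and Van Roy (2016) give an exposition of the two-state approach. Our Lemma 1 is such a transition count, performed in the full MDP. SAS also count entries and exits, but they bound all entry probabilities by the largest one. That discards the term which lets the count control regret.

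Lemma 2 belongs to a known family of change-of-measure inequalities. Garivier, Ménard, and Stoltz (2019) compare expected counts directly through the divergence. Foster et al. (2021, Lemma A.11) give a multiplicative comparison using Hellinger distance. Our form also follows from the reverse-KL variational inequality (Ohnishi and Honorio 2021, Lemma 7), although we prove it directly. Our contribution is the observation that these two estimates alone give the SAS theorem and more.

| Result | Coefficient of $\sqrt{DSAT}$ | Finite conditions |
|---|---|---|
| Jaksch et al. | $0.015$ | $S,A\ge10$; $D\ge20\log_AS$; $T\ge DSA$ |
| SAS | $0.0152$–$0.0291$ | the seven regimes of Table 3 |
| Corollary 6 | $\frac1{30}\sqrt{(A-3)/A}$ | even $S\ge24$; $A\ge5$; $D\ge8(L+1)$; $T\ge25DSA$ |

*Table 1: Lower bounds on expected regret. Here $L$ is the tree diameter defined below. Coefficients are comparable only where the conditions overlap.*

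## 3. A Finite-Sample Certificate from Two Lemmas

We use the construction of SAS unchanged. Let $S$ be even and $A\ge5$. Form a binary tree on $\{0,\dots,S/2-1\}$ by joining each $j>0$ to $\lfloor(j-1)/2\rfloor$, and let $L$ be its diameter. Vertex $j$ carries a *bad* state $x_j$, paying $0$, and a *good* state $y_j$, paying $1$.

- From $y_j$, any action leads to $x_j$ with probability $\delta$.
- From $x_j$, each of $A-3$ *statistical* actions leads to $y_j$ with probability $\delta$.
- From $x_j$, three *navigation* actions lead deterministically to the bad states of the parent and the two children, where these exist.

In all remaining cases the state is unchanged. This defines the baseline $M_0$.

Call a pair consisting of a bad state and a statistical action a *coordinate*, and number the coordinates $1,\dots,m$. The alternative $M_i$ raises the probability at coordinate $i$ to $\delta+\varepsilon$. We assume only $\delta,\varepsilon>0$ and $\delta+\varepsilon<1$.

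| Quantity | Symbol | Value |
|---|---|---|
| Number of coordinates | $m$ | $S(A-3)/2$ |
| Gain from repeating the favorable action | $\rho$ | $(\delta+\varepsilon)/(2\delta+\varepsilon)$ |
| Its fraction of time in the bad state | $c$ | $1-\rho=\delta/(2\delta+\varepsilon)$ |
| Regret scale of SAS | $g$ | $c\varepsilon/\delta=\varepsilon/(2\delta+\varepsilon)$ |
| Bernoulli divergence | $\kappa$ | $\delta\log\frac{\delta}{\delta+\varepsilon}+(1-\delta)\log\frac{1-\delta}{1-\delta-\varepsilon}$ |

*Table 2: Construction ledger.*

Every $M_i$, $i\ge1$, is communicating, with
$$D(M_i)\le 2/\delta+L,\qquad \rho^\star\ge\rho. \tag{1}$$

Fix an algorithm and a common initial state. Put $b=1$ if that state is good and $b=0$ otherwise. Write $\mathbb E_i$ for expectation in $M_i$. Let $N_i$ be the number of uses of coordinate $i$ in $T$ steps, let $N=\sum_iN_i$, and let $G=\sum_{t\le T}R_t$. A step cannot be both statistical and rewarded, so
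$$N+G\le T. \tag{2}$$

**Lemma 1 (Balance).** For $1\le i\le m$,
$$2\delta\,\mathbb E_iG\le\delta T+\varepsilon\,\mathbb E_iN_i+b. \tag{3}$$
In the baseline,
$$2\delta\,\mathbb E_0N\le\delta T+1-b. \tag{4}$$

**Lemma 2 (Linear change of measure).** For $1\le i\le m$,
$$\mathbb E_iN_i\le2(1+\kappa T)\,\mathbb E_0N_i. \tag{5}$$

We bound the average $\overline{\mathcal R}_T=\frac1m\sum_{i=1}^m\mathbb E_i\mathcal R_T$, and hence also the worst case over the family. When $\delta=2/(D-L)$, (1) makes each result a minimax bound over communicating MDPs of diameter at most $D$.

**Theorem 3 (Two-lemma certificate).** For every algorithm, initial state, and $T\ge1$,
$$\overline{\mathcal R}_T\ge\frac{\varepsilon}{2\delta}\left[c\Big(T-\frac1\delta\Big)-\frac{T(1+\kappa T)}m\right]_+-\frac{bc}\delta, \tag{6}$$
where $[x]_+=\max\{x,0\}$.

**Proof roadmap.** By (3), earning much more than $T/2$ in $M_i$ requires using coordinate $i$. By (5), its expected use is at most a fixed multiple of its expected use in the baseline. By (4), all $m$ coordinates share about $T/2$ uses in the baseline. Chaining the three inequalities gives (6).

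**Corollary 4 (SAS, Theorem 2).** Let $D>L+4$, $\delta=2/(D-L)$, and $0<\varepsilon\le\delta$. For every algorithm and initial state,
$$\max_{1\le i\le m}\mathbb E_i\mathcal R_T\ge g\left[c\Big(T-\frac1\delta-L\Big)-\frac Tm-T\sqrt{\frac{\kappa T}{2m}}\right]-\Big(\rho L+\frac{1-\rho}\delta\Big). \tag{7}$$
The bound remains true with both explicit occurrences of $L$ in (7) replaced by zero.

For uniform statements, we keep the parameter choice of SAS,
$$\delta=\frac2{D-L},\qquad\varepsilon=\frac23\sqrt{\frac m{DT}}. \tag{8}$$
Given even $S_\circ$, $A_\circ\ge5$, $d_\circ\ge1$, and $C_\circ>0$, their regime $\mathcal G(S_\circ,A_\circ,d_\circ,C_\circ)$ consists of all $(S,A,D,T)$ with
$$S\ge S_\circ\text{ even},\quad A\ge A_\circ,\quad D\ge d_\circ(L+1),\quad T\ge C_\circ DSA.$$
Let $L_\circ$, $m_\circ$, and $n_\circ$ be the values of $L$, $m$, and $SA$ at $(S_\circ,A_\circ)$. Their envelope uses the constants
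$$u_\circ=\frac1{3\sqrt{2C_\circ}},\qquad q_\circ=\frac{2(1+u_\circ)}{(d_\circ-1)L_\circ+d_\circ},\qquad w_\circ=1-\frac1{2C_\circ n_\circ}-\frac1{C_\circ d_\circ n_\circ},$$
$$\beta_\circ=\frac{w_\circ}{2+u_\circ}-\frac1{m_\circ}-\frac1{\sqrt{18(1-q_\circ)}}.$$

**Corollary 5 (SAS, Theorem 3).** Suppose $u_\circ\le1$, $q_\circ<1$, and $w_\circ,\beta_\circ\ge0$. Throughout $\mathcal G(S_\circ,A_\circ,d_\circ,C_\circ)$, the family (8) satisfies
$$\frac{\overline{\mathcal R}_T}{\sqrt{DSAT}}\ge\frac{(1-1/d_\circ)\,\beta_\circ}{3(2+u_\circ)}\sqrt{\frac{A_\circ-3}{2A_\circ}}-\frac{1+1/d_\circ}{2\sqrt{C_\circ}\,n_\circ}. \tag{9}$$

Using (6) directly gives a simpler and larger numerical bound.

**Corollary 6 (One bound for the whole frontier).** Throughout $\mathcal G(24,5,8,25)$, the family (8) satisfies
$$\overline{\mathcal R}_T\ge\frac1{30}\sqrt{DS(A-3)T}.$$

| $S_\circ$ | $A_\circ$ | $d_\circ$ | $C_\circ$ | SAS | Corollary 6 |
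|---|---|---|---|---|---|
| 24 | 5 | 64 | 100 | 0.0152 | 0.0210 |
| 40 | 5 | 16 | 50 | 0.0153 | 0.0210 |
| 24 | 8 | 8 | 25 | 0.0177 | 0.0263 |
| 40 | 10 | 8 | 25 | 0.0200 | 0.0278 |
| 24 | 50 | 8 | 25 | 0.0239 | 0.0323 |
| 100 | 20 | 16 | 50 | 0.0253 | 0.0307 |
| 100 | 100 | 64 | 100 | 0.0291 | 0.0328 |

*Table 3: Coefficients of $\sqrt{DSAT}$, rounded down. Each regime lies inside $\mathcal G(24,5,8,25)$, so Corollary 4 of SAS follows.*

**Why the proof is shorter.** Navigation enters only through (2), where its time is dropped. The optimal gain enters only through the lower bound in (1), so nothing has to be shown optimal. This removes the bias and its span, the Bellman gaps, the performance-difference identity, the pairing of tree moves, and the minimization over navigation time. There is also no reduction to a two-state MDP to justify. On the statistical side, (5) is linear in the baseline count, so it can be summed over alternatives without a concavity argument.

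**The limiting coefficient.** Fix $A$ and let $S\to\infty$, $L/D\to0$, and $T/(DSA)\to\infty$. With $\varepsilon$ retuned, (6) gives the coefficient
$$\frac1{12\sqrt3}\sqrt{\frac{A-3}A}. \tag{10}$$
Here $1/(12\sqrt3)\approx0.0481$ replaces the constant $1/32$ of SAS.

## 4. Discussion and Limitations

The simplification concerns the finite certificate. Passing from it to the general envelope (9) is a substitution, which we carry out as SAS do, without their navigation terms. The tree matters only for (1), so (6) holds for any navigation among bad states that keeps the MDP communicating.

We do not claim that the constants are optimal. Corollary 6 needs a longer horizon than the theorem of Jaksch et al. The conditional upper-bound ledger of SAS is a separate matter and is not addressed here.

## Appendix A: Certificate Proofs

Sections A.1–A.4 are the complete proof of the finite certificate. Section A.5 substitutes parameters.

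### A.1 Diameter and gain

To reach a target state, wait until the current state is bad, walk to the target's block, and, if the target is good, repeat a statistical action. The three stages take expected time at most $1/\delta$, $L$, and $1/\delta$.

In $M_i$, walking to coordinate $i$ and repeating it produces a two-state chain with entry probability $\delta+\varepsilon$ and exit probability $\delta$. Its average reward is $\rho$. This proves (1). ∎

### A.2 Proof of Lemma 1

The reward $R_t$ indicates whether $s_t$ is good. Define $R_{T+1}$ in the same way. Given the history through $a_t$, the mean of $R_{t+1}-R_t$ is $-\delta$ in a good state, $0$ for a navigation action, and $\delta$ for a statistical action. In $M_i$, coordinate $i$ contributes an extra $\varepsilon$. Summing over $t\le T$ gives
$$\mathbb E_iR_{T+1}-b=\delta\,\mathbb E_i[N-G]+\varepsilon\,\mathbb E_iN_i,$$
with the last term absent for $i=0$. The left side lies in $[-b,1-b]$. By (2),
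$$2N-T\le N-G\le T-2G.$$
The upper bound on $N-G$ gives (3). The lower bound, with $i=0$, gives (4). ∎

### A.3 Proof of Lemma 2

The models $M_0$ and $M_i$ have the same finite set of possible trajectories $(s_1,a_1,\dots,s_{T+1})$. Let $Z$ be the probability of the trajectory in $M_i$ divided by its probability in $M_0$, so that $\mathbb E_0Z=1$.

The algorithm's action probabilities cancel in this ratio. What remains is one factor for each use of coordinate $i$: it is $\frac{\delta+\varepsilon}\delta$ if the state changes and $\frac{1-\delta-\varepsilon}{1-\delta}$ if not. In $M_0$, the logarithm of each such factor has conditional mean $-\kappa$. Hence
$$Y:=Z-1-\log Z\ge0\quad\text{satisfies}\quad\mathbb E_0Y=\kappa\,\mathbb E_0N_i.$$
The inequality $2\log z\le z$, valid for all $z>0$, says exactly that $Z\le2+2Y$. Since $0\le N_i\le T$,
$$\mathbb E_iN_i=\mathbb E_0[ZN_i]\le2\,\mathbb E_0N_i+2T\,\mathbb E_0Y=2(1+\kappa T)\,\mathbb E_0N_i.\qquad∎$$

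### A.4 Proof of Theorem 3 and Corollary 4

**Theorem 3.** Substituting $N_i\le T-G$ into (3) gives $\mathbb E_iG\le\rho T+bc/\delta$. Thus $\mathbb E_i\mathcal R_T\ge-bc/\delta$, which proves (6) when its bracket is nonpositive.

If the bracket is positive, then $\theta:=(1+\kappa T)/m<c$. Summing (5) and applying (4),
$$\frac1m\sum_i\mathbb E_iN_i\le2\theta\,\mathbb E_0N\le\theta T+\frac{(1-b)c}\delta.$$
Because $\rho-\frac12=\frac12-c=\frac{\varepsilon c}{2\delta}$, (1) and (3) give
$$\mathbb E_i\mathcal R_T\ge\frac\varepsilon{2\delta}\big(cT-\mathbb E_iN_i\big)-\frac b{2\delta}
=\frac\varepsilon{2\delta}\Big(cT-\frac{bc}\delta-\mathbb E_iN_i\Big)-\frac{bc}\delta.$$
Average over $i$ and insert the preceding bound to obtain (6). ∎

**Corollary 4.** Put $z=\kappa T/m$. We claim that (6) implies
$$\overline{\mathcal R}_T\ge g\left[c\Big(T-\frac1\delta\Big)-\frac Tm-T\sqrt{z/2}\right]-\frac c\delta. \tag{11}$$
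This is immediate if the bracket in (11) is nonpositive. Otherwise $\sqrt{z/2}<c<\frac12$, so $z<\frac12$ and $z\le\sqrt{z/2}$. The bracket in (6) is then at least as large as that in (11), and $\varepsilon/(2\delta)\ge g$. This proves the claim.

The hypotheses of the corollary give $\delta+\varepsilon\le2\delta<1$, so (11) applies. Its right side exceeds that of (7) by $(gc+\rho)L\ge0$. ∎

### A.5 Proof of Corollaries 5 and 6

Differentiating $\kappa$ in $\varepsilon$ gives the standard estimate
$$\kappa=\int_0^\varepsilon\frac{x\,dx}{(\delta+x)(1-\delta-x)}\le\frac{\varepsilon^2}{2\delta(1-\delta-\varepsilon)}. \tag{12}$$

Fix a regime with $q_\circ<1$, use (8), and put $W=\sqrt{mDT}$. The trees are nested as $S$ grows, so $L\ge L_\circ$ and $D-L\ge(d_\circ-1)L_\circ+d_\circ$. Using $m\le SA/2$ and $1/\delta\le D/2$, we obtain
$$\frac\varepsilon\delta\le\frac13\sqrt{\frac{mD}T}\le u_\circ,\qquad c\ge\frac1{2+u_\circ},\qquad\delta+\varepsilon\le q_\circ<1.$$
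The remaining terms satisfy
$$\frac{\kappa T}m\le\frac1{9(1-q_\circ)},\quad\frac1{\delta T}\le\frac1{2C_\circ n_\circ},\quad\frac{\varepsilon T}\delta=\frac{D-L}{3D}W\ge\frac{1-1/d_\circ}3W,\quad\frac c\delta\le\frac D4, \tag{13}$$
where the first bound uses (12).

**Corollary 5.** By (13) and $w_\circ\ge0$, the bracket in (11) is at least $\beta_\circ T\ge0$. Since $g=c\varepsilon/\delta$,
$$\overline{\mathcal R}_T\ge\frac{(1-1/d_\circ)\,\beta_\circ}{3(2+u_\circ)}W-\frac D4.$$
Divide by $\sqrt{DSAT}$ and use
$$\frac W{\sqrt{DSAT}}=\sqrt{\frac{A-3}{2A}}\ge\sqrt{\frac{A_\circ-3}{2A_\circ}},\qquad\frac D{\sqrt{DSAT}}\le\frac1{\sqrt{C_\circ}\,n_\circ}.$$
This gives (9), with a smaller subtracted term. ∎

**Corollary 6.** For $\mathcal G(24,5,8,25)$ we have $L_\circ=6$, $m_\circ=24$, $n_\circ=120$, $u_\circ<1/20$, and $q_\circ<0.042$. By (13), the bracket in (6), divided by $T$, is at least
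$$\frac{20}{41}\Big(1-\frac1{6000}\Big)-\frac1{24}-\frac1{9\cdot0.958}>0.4877-0.0417-0.1160=0.33.$$
Also $\varepsilon T/(2\delta)\ge7W/48$ and $W\ge D\sqrt{24\cdot25\cdot120}>268D$. Therefore
$$\overline{\mathcal R}_T\ge\Big(\frac{7\cdot0.33}{48}-\frac1{1072}\Big)W>0.04719\,W>\frac{\sqrt2}{30}W=\frac1{30}\sqrt{DS(A-3)T}.\qquad∎$$

**The limit (10).** Take $\delta=2/(D-L)$ and $\varepsilon=\eta\sqrt{m/(DT)}$ with $\eta$ fixed. In the stated limit, $\delta$, $\varepsilon/\delta$, $1/m$, $1/(\delta T)$, and $D/W$ tend to zero, while $D\delta\to2$. Then (6) and (12) give
$$\liminf\frac{\overline{\mathcal R}_T}W\ge\frac\eta4\Big(\frac12-\frac{\eta^2}4\Big).$$
At $\eta^2=2/3$ the right side is $1/(6\sqrt6)$. Multiplying by $W/\sqrt{DSAT}=\sqrt{(A-3)/(2A)}$ yields (10). ∎
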